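# Auditing the Condorcet Winner Assumption under a Regret Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many dueling bandits algorithms have low regret provided that a Condorcet winner (CW) exists. Haddenhorst et al. [2021] proposed to monitor such a learner with a test that raises an alarm if this assumption fails. We ask how long the alarm can take, and show that the learner's own regret guarantee delays it. Suppose that each of the $m$ arms loses to some opponent by a margin of at least $\eta$, and that all winning probabilities differ from $1/2$ by at least $h\ge 0$. A dedicated test detects the violation after $\tilde\Theta(\min\{m/h^2,m^2/\eta^2\})$ duels. For a learner with minimax optimal regret, the best possible delay is $\tilde\Theta(\min\{m/h^2,m^3/\eta^4\})$. We determine the whole frontier between these extremes up to logarithmic factors, as well as the exact trade-off in the limit of high power. We also give a single algorithm that competes with every procedure tailored to the true preferences, with a regret overhead of $\tilde{\mathcal O}(m^2)$. This overhead is optimal up to logarithmic factors.

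## 1 INTRODUCTION

In the dueling bandits problem, a learner repeatedly compares two arms and is told which one won. Its regret is usually measured against the *Condorcet winner* (CW), an arm that is favored in a duel with any other. If there is no such arm, the regret guarantee is void, and the user should be told.

To this end, Haddenhorst et al. [2021] introduced *testification*, which combines identifying the CW with testing its existence. In their active scenario the test chooses the duels, and they determine its sample complexity under a low noise assumption. In their passive scenario the duels are chosen by a learner, for instance a regret minimizer, which can be replaced once the test rejects. They prove that this monitor is correct whenever every pair is sampled infinitely often, but do not bound its delay.

This raises a question: *can a learner that exploits the CW assumption optimally also find out quickly that the assumption is false?*

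At first sight it can. Deciding whether the presumed winner beats an opponent takes long only if the two are nearly tied, and then their duels cause little regret. However, this reasoning fails as soon as two candidates remain. An opponent that is nearly tied with the first candidate may be far worse than the second. The duels needed to refute either candidate are then expensive if the other one is the CW.

We formalize the question as the *CW auditing problem* and obtain the following answers.

- We characterize the attainable pairs of time and regret in the limit of high power, and prove non-asymptotic lower bounds (Section 4).
- We determine the optimal worst-case delay for every regret exponent between $1/2$ and $1$ (Section 5). Up to logarithmic factors, minimax regret causes no additional delay exactly when $h\gtrsim\eta/\sqrt m$. Without low noise, it multiplies the delay by $m/\eta^2$.
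- We determine the regret overhead of not knowing the violating relation in advance (Section 6).

The proofs follow the references, in Sections A–E.

## 2 RELATED WORK

The closest work is that of Haddenhorst et al. [2021], whose active test uses $\tilde{\mathcal O}(m/h^2)$ duels. Karnin [2016] and Saad et al. [2026] give instance-dependent bounds for identifying the CW, which account for the cost of finding an opponent that beats a given arm. Tuynman and Mathieu [2026] construct sequential tests for Condorcet winners when all pairs are sampled equally often. None of these results constrains the regret.

Assuming that a CW exists, Saha and Gaillard [2022] achieve regret $\mathcal O(\sqrt{mT})$, and Wang and Ding [2026] treat identification and regret in a common framework. These guarantees do not concern the detection of a missing winner. Tests of a learner's model assumption also occur for linear bandits [Ghosh et al., 2017], where they serve to bound the regret under misspecification.

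For numerical rewards, regret is known to conflict with best arm identification [Bubeck et al., 2009, Zhong et al., 2021, Qin and Russo, 2024] and with the estimation of gaps [Simchi-Levi and Wang, 2023]. The last work contains the mechanism behind our exponent $\eta^{-4}$: measuring a bad arm to accuracy $\eta$ costs regret of order $\eta^{-2}$. In our problem no such measurement is prescribed. The difficulty is to determine when the CW assumption can be refuted without one, and how many are needed otherwise. To our knowledge, this has not been studied.

## 3 THE DUELING BANDITS SETTING

Let $\mathcal Q_m$ be the set of preference relations $\mathbf Q=(q_{i,j})\in[0,1]^{m\times m}$ with $q_{j,i}=1-q_{i,j}$, where $m\geq2$. In each round, a possibly randomized sampling strategy chooses arms $i,j\in[m]$, which may coincide. Arm $i$ wins with probability $q_{i,j}$, independently of the past. We call $\Delta_{i,j}:=q_{i,j}-1/2$ the *gap* of $i$ against $j$, and write $\hat\Delta_{i,j}$ for its empirical version.

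An arm $k$ is the CW if $\Delta_{k,j}>0$ for all $j\ne k$. The relations with a CW form the set $\mathcal Q_m(\mathrm{CW})$. Define the *weak winners* and the *violation margin* by

$$W(\mathbf Q):=\{k:\Delta_{k,j}\ge0\text{ for all }j\},\qquad v(\mathbf Q):=\min_i\max_j\Delta_{j,i}.$$

Thus $v(\mathbf Q)$ is the distance from $\mathbf Q$ to $\mathcal Q_m(\mathrm{CW})$ in the maximum norm. For $0<\eta\le1/4$ and $0\le h\le\eta$, let

$$\mathcal V_m^{h,\eta}:=\{\mathbf Q\in\mathcal Q_m: v(\mathbf Q)\ge\eta\text{ and }|\Delta_{i,j}|\ge h\text{ for all }i\ne j\}.$$

The second condition is the *low noise assumption*, which is void for $h=0$. Apart from strictness of the inequality, $\mathcal V_m^{h,h}$ is the class of violations considered by Haddenhorst et al. [2021].

The *regret* of the duel $(i,j)$ relative to $k\in W(\mathbf Q)$ is $\Delta_{k,i}+\Delta_{k,j}\in[0,1]$. Regret is summed over rounds and, unless stated otherwise, taken relative to the CW.

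**Fact 3.1** (Saha and Gaillard [2022]). *There are an absolute constant $C_0$ and a sampling strategy whose expected regret after $t$ rounds is at most $C_0\sqrt{mt}$, for all $t$ and all $\mathbf Q\in\mathcal Q_m(\mathrm{CW})$.*

For $t\ge m$, this is the minimax order. If one of our procedures ends before its horizon, we fill the remaining rounds with a fresh copy of this strategy and call this *padding*. The letters $c,C$ denote positive absolute constants. The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide polylogarithmic factors in the parameters, including the inverse error probability.

## 4 THE CW AUDITING PROBLEM

Informally, the task is the following.

> If $\mathbf Q$ has a CW, keep the regret small. Otherwise, raise an alarm.

**Definition 4.1.** *Let $T\in\mathbb N$ and $R\ge1$. A **$(T,R)$-auditor** plays $T$ duels and then may raise an alarm. On every relation in $\mathcal Q_m(\mathrm{CW})$, its expected regret is at most $R$ and its alarm probability is at most $\alpha$. It **refutes** $\mathbf Q$ if its alarm probability on $\mathbf Q$ is at least $1-\beta$.*

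Any learner combined with any monitor fits this definition, so our lower bounds apply to all such combinations.

We begin with the limit $\beta\to0$. For a relation $\mathbf P=(p_{i,j})$ with $W(\mathbf P)\ne\emptyset$, let $\mathcal X_{\mathbf P}(t,r)$ consist of all vectors $(x_{i,j})_{i<j}\ge0$ such that

$$\sum_{i<j}x_{i,j}\le t,\qquad \sum_{i<j}x_{i,j}(p_{k,i}+p_{k,j}-1)\le r\quad\text{for every }k\in W(\mathbf P).$$

Let $d_{\mathrm{KL}}$ be the KL-divergence of Bernoulli distributions, and let $0\cdot\infty=0$. For a nonempty compact set $\mathcal C\subseteq\mathcal Q_m$, put

$$\Phi(x,\mathbf P):=\inf_{\mathbf Q\in\mathcal C}\sum_{i<j}x_{i,j}\,d_{\mathrm{KL}}(p_{i,j},q_{i,j}),\qquad 
D(t,r):=\inf_{\mathbf P:W(\mathbf P)\ne\emptyset}\ \sup_{x\in\mathcal X_{\mathbf P}(t,r)}\Phi(x,\mathbf P).$$

**Theorem 4.2.** *Fix $\alpha\in(0,1)$ and $t,r>0$, and let $\ell=\ln(1/\beta)$. For all sufficiently small $\beta$, a $(\lfloor t\ell\rfloor,r\ell)$-auditor that refutes every $\mathbf Q\in\mathcal C$ exists if $D(t,r)>1$, and does not exist if $D(t,r)<1-\alpha$.*

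Since $\alpha$ is arbitrary, $D=1$ is the exact threshold when first $\beta$ and then $\alpha$ tends to zero. The formula resembles those of Chernoff [1959] and Degenne and Koolen [2019]. Its distinctive feature is that one allocation must respect the regret budget of *all weak winners simultaneously*.

This limit hides the cost of locating informative duels. From now on, we therefore fix $\alpha=\beta=\gamma\le1/4$. For a nonempty set $S\subseteq[m]$ of candidates and a probability vector $\mu$ on $S$, let

$$b_j:=\max_{i\in S}\Delta_{j,i}^+,\qquad r_j:=\mathbf 1_{\{j\notin S\}}\sum_{k\in S}\mu_k\Delta_{k,j}^+,$$

where $x^+=\max\{x,0\}$. Here $b_j$ measures how well arm $j$ can refute a candidate, and $r_j$ measures the regret of playing it. With the convention that division by zero gives $\infty$, define for $\varepsilon>0$

$$A_\varepsilon(\mathbf Q):=\sup_{S,\mu}\ \min_{j\in[m]}\frac{\varepsilon+r_j}{b_j^2}.$$

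**Theorem 4.3.** *If $R\le T$ and some $(T,R)$-auditor refutes $\mathbf Q$, then $A_{R/T}(\mathbf Q)\le24R$.*

As an example, take four arms with

$$\Delta_{1,4}=\Delta_{2,3}=\tfrac14,\qquad\Delta_{3,1}=\Delta_{4,2}=\eta,\qquad\Delta_{1,2}=\Delta_{3,4}=0.$$

Only arm 3 refutes arm 1, but playing it is costly if arm 2 is the winner. The same holds for arm 4 with the roles exchanged. The uniform $\mu$ on $S=\{1,2\}$ gives $A_\varepsilon\ge1/(8\eta^2)$. Hence a learner with regret $\mathcal O(\sqrt T)$ needs $T=\Omega(\eta^{-4})$, even if it is designed for this very relation.

Hiding one such opponent for each of many candidates yields the worst-case bound.

**Theorem 4.4.** *Let $m\ge4$. If a $(T,R)$-auditor refutes every relation in $\mathcal V_m^{h,\eta}$, then*

$$T\ge c\,m/h^2\qquad\text{or}\qquad\min\{T,R\}\ge c\,m^2/\eta^2.$$

For $h>0$, the proof uses the auditor's guarantees only on relations whose off-diagonal gaps are at least $h$ in absolute value. It therefore also covers monitors that rely on the low noise assumption.

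## 5 NEARLY OPTIMAL AUDITING

Throughout the rest of the paper, let

$$L:=\lceil\ln(100m^2T/\gamma)\rceil.$$

### 5.1 NAÏVE APPROACHES

The *exhaustive test* duels every pair $n$ times. It raises an alarm if every arm has an empirical gap below $-\sqrt{L/n}$ against some opponent. By Hoeffding's inequality, all empirical gaps are accurate to within $\sqrt{L/n}$ with probability at least $1-m^2e^{-2L}$. In this event, there is no alarm if a CW exists, and there is one if $v(\mathbf Q)>2\sqrt{L/n}$. This matches the second alternative of Theorem 4.4.

For the first alternative, one might run a knock-out tournament with $\tilde{\mathcal O}(h^{-2})$ duels per match. But most matches may involve two bad arms, so that the regret is linear in the number of duels. We need a way of selecting matches that are cheap whichever arm is the CW.

### 5.2 MORAN TOURNAMENT SAMPLING

Algorithm 1 gives every arm a stock of chips, samples arms in proportion to their stocks, and moves one chip from the loser to the winner. This is a Moran process [Moran, 1958]. A gambler's ruin also underlies the Winner Stays algorithm of Chen and Frazier [2017].

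We add two rules. First, an arm is removed once it has lost half of its initial stock, so every survivor is sampled with probability at least $1/(2m)$. Second, after each block of $n$ duels, a uniformly chosen one of them is replayed $n$ times. Replays are long enough to resolve a gap of size $h$, and they at most double the expected regret.

---

**Algorithm 1** Moran tournament sampling

**Input:** $T,\gamma$

**Initialization:** $u\leftarrow\lfloor\sqrt{T/m}/(3L^2)\rfloor$, $n\leftarrow u^2$, $K\leftarrow12Lu$, $S\leftarrow[m]$. Every arm gets $K$ chips. If $u=0$, only pad and raise no alarm.

1. Repeat the following block $4mL$ times.
   - (a) Draw $s^*$ uniformly from $[n]$.
   - (b) For $s=1,\dots,n$: draw $I_s,J_s$ independently in proportion to the chips and duel them. If they differ, the loser passes one chip to the winner. If this leaves the loser with $K/2$ chips, remove it from $S$ and give its chips to the winner.
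   - (c) If $I_{s^*}$ and $J_{s^*}$ are distinct and still in $S$, duel them $n$ more times. If one of them has empirical gap below $-\sqrt{L/n}$ in these duels, remove it and give its chips to the other.
2. If $S=\{i\}$, then for each $j\ne i$ duel $(i,j)$ afresh until the number $s$ of duels satisfies $|\hat\Delta_{i,j}|>\sqrt{L/s}$ or $s=n$. Raise an alarm if one of these tests ends with $\hat\Delta_{i,j}<-\sqrt{L/s}$.

---

**Theorem 5.1.** *With $C_1=C_0+6$, Algorithm 1 is a $(T,C_1\sqrt{mT})$-auditor. It refutes every relation in $\mathcal V_m^{h,h}$ if $T\ge81mL^5/h^2$.*

The algorithm does not know $h$, and its regret and false alarm guarantees need no low noise assumption. If it returns $i$ when all tests in step 2 end on the positive side, it also identifies the CW of any low noise relation that has one, under the same condition on $T$. Thus the testification rate of Haddenhorst et al. [2021] is compatible with minimax regret, up to logarithmic factors in the number of duels.

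Preceding Algorithm 1 by the exhaustive test matches Theorem 4.4.

**Corollary 5.2.** *For all $T$ and $R\ge2C_1\sqrt{mT}$, there is a $(T,R)$-auditor, independent of $h$ and $\eta$, that refutes every relation in $\mathcal V_m^{h,\eta}$ whenever*

$$T\ge CmL^5/h^2\qquad\text{or}\qquad\min\{T,R\}\ge Cm^2L/\eta^2.$$

### 5.3 THE DELAY OF MONITORING

We now remove the horizon. A *monitored learner with exponent* $a\in[1/2,1]$ consists of a sampling strategy and a stopping time $\tau$, the time of the alarm. On every relation with a CW, we require $\mathbb P(\tau<\infty)\le\gamma$ and expected regret at most $16C_1m^{1-a}t^a$ at all times $t$. The exponent $1/2$ demands minimax regret, while the exponent $1$ imposes no constraint. The *delay* on a class is the least $t$ such that $\mathbb P_{\mathbf Q}(\tau\le t)\ge1-\gamma$ for all its members $\mathbf Q$.

**Theorem 5.3.** *For $m\ge4$, the smallest delay on $\mathcal V_m^{h,\eta}$ among monitored learners with exponent $a$ is*

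$$\tilde\Theta\Big(\min\Big\{\frac m{h^2},\ m\Big(\frac m{\eta^2}\Big)^{1/a}\Big\}\Big).$$

*For each $a$, one learner attains this rate for all $h$ and $\eta$.*

Replacing $16C_1$ by a larger constant does not change the rate. Table 1 lists some special cases.

Table 1: Optimal delays up to logarithmic factors. The entry † is the rate of Haddenhorst et al. [2021].

| Regret if a CW exists | $h=\eta$ | $h=0$ |
|---|---|---|
| unconstrained | $m/\eta^2$ (†) | $m^2/\eta^2$ |
| $\mathcal O(m^{1/3}t^{2/3})$ | $m/\eta^2$ | $m^{5/2}/\eta^3$ |
| $\mathcal O(\sqrt{mt})$ | $m/\eta^2$ | $m^3/\eta^4$ |

Comparing $a=1/2$ with $a=1$ reveals three regimes. Minimax regret is free for $h\ge\eta/\sqrt m$. It multiplies the delay by $\eta^2/(mh^2)$ for $\eta^2/m\le h\le\eta/\sqrt m$, and by $m/\eta^2$ for smaller $h$.

## 6 INSTANCE-WISE AUDITING

On a particular relation, auditing can be much easier than in the worst case. Algorithm 2 exploits this by searching for a pair $(S,\mu)$ as in Theorem 4.3. It keeps testing the candidates against opponents that are affordable under $\mu$. If no affordable opponent is left, then $(S,\mu)$ certifies that no $(T,R)$-auditor refutes the relation.

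Its first phase is the round-robin elimination of Saha and Gaillard [2022]. The second uses multiplicative weights [Arora et al., 2012] to balance the regret across the possible winners.

---

**Algorithm 2** Budgeted sweeps

**Input:** $T,R,\gamma$

**Initialization:** $\varepsilon\leftarrow R/T$, $B\leftarrow400LR$, $S\leftarrow[m]$.

1. For $n=1,\dots,\lceil L/\varepsilon^2\rceil$: duel all pairs of distinct arms in $S$ once. Then remove simultaneously all $i$ with $\hat\Delta_{i,j}<-\sqrt{L/n}$ for some $j\in S$.
2. Set $n_j\leftarrow0$, $X_k\leftarrow0$ and $U_{k,j}\leftarrow1/2$ for all $j,k$. While $S\ne\emptyset$:
   - (a) Let $\mu_k\propto e^{X_k/B}$ on $S$, and $y_j\leftarrow\varepsilon+\sum_{k\in S}\mu_kU_{k,j}$ for $j\in[m]$.
   - (b) Choose $j\in[m]$ with $n_jy_j\le B$. If there is none, stop without an alarm.
   - (c) Set $X_k\leftarrow X_k+\varepsilon+U_{k,j}$ for $k\in S$. *Sweep* $j$, that is, duel it once against every other arm of $S$, and increase $n_j$ by one.
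   - (d) For $k\in S$, set $U_{k,j}\leftarrow\min\{1/2,\hat\Delta_{k,j}+\sqrt{L/n_j}\}$, where $\hat\Delta_{k,j}$ uses only the sweeps of $j$ and $\hat\Delta_{j,j}=0$. Remove all $k$ with $U_{k,j}<0$.
3. Raise an alarm.

---

**Theorem 6.1.** *Let $\sqrt T\le R\le T$. Algorithm 2 is a $(402m^2LT,\ Cm^2L^2R)$-auditor that refutes every $\mathbf Q$ with $A_{R/T}(\mathbf Q)\le24R$. In particular, it refutes every relation that is refuted by any $(T,R)$-auditor.*

For fixed $m$, the quantity $A_\varepsilon$ thus describes the trade-off on every relation up to logarithmic factors. The factor $m^2$ in the regret cannot be avoided, however much time is allowed.

**Theorem 6.2.** *Let $m\ge4$ and $\gamma=1/4$. There are arbitrarily large $R_0$, a horizon $T_0$ with $\sqrt{T_0}\le R_0\le T_0$, and a finite family of relations with the following properties. Each member is refuted by some $(T_0,R_0)$-auditor. Any $(T,R)$-auditor that refutes all members satisfies $R\ge c\,m^2R_0/\ln m$.*

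## 7 CONCLUSION

Exploiting the CW assumption and checking it are compatible under sufficiently low noise, but not in general. The obstacle is that rival candidates disagree on which duels are cheap. We determined the resulting delay in the worst case, characterized the trade-off for individual relations, and found the regret overhead of adapting to them.

Our upper bounds design the learner together with its monitor, whereas the lower bounds apply to all learners. We have not optimized the logarithmic factors, and we do not know whether the factor $m^2$ in the *horizon* of Theorem 6.1 can be reduced. The same question can also be asked for other assumptions, such as stochastic transitivity.

# Supplementary Material

## A PRELIMINARIES

**Lemma A.1.** *Let $k\in W(\mathbf P)$. On $\mathbf P$, any $(T,R)$-auditor has alarm probability at most $\alpha$ and expected regret at most $R$ relative to $k$.*

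*Proof.* Raise the zero gaps of $k$ against other arms to $\delta>0$, which makes $k$ the CW. Both quantities are polynomials in the entries of the relation, so the bounds persist as $\delta\to0$. ∎

Consider a procedure with a bounded number of duels, and let $N_{i,j}$ count those between $i$ and $j$. The KL-divergence between the laws of its run under $\mathbf P$ and $\mathbf Q$ equals the left side of

$$\sum_{i<j}\mathbb E_{\mathbf P}[N_{i,j}]\,d_{\mathrm{KL}}(p_{i,j},q_{i,j})\ \ge\ d_{\mathrm{KL}}\big(\mathbb P_{\mathbf P}(E),\mathbb P_{\mathbf Q}(E)\big),\tag{1}$$

and the inequality holds for every event $E$ determined by the run [Kaufmann et al., 2016]. If $W(\mathbf P)\ne\emptyset$ and an auditor with $\gamma\le1/4$ refutes $\mathbf Q$, then Lemma A.1 shows that the left side is at least $d_{\mathrm{KL}}(1/4,3/4)=\frac12\ln3$. We also use the elementary bounds

$$d_{\mathrm{KL}}(\tfrac12,q)\le\tfrac83(q-\tfrac12)^2,\qquad d_{\mathrm{KL}}(p,q)\le\tfrac{16}3(p-q)^2\qquad\text{for }q\in[\tfrac14,\tfrac34].\tag{2}$$

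By Hoeffding's inequality, an empirical gap from $s$ duels deviates by more than $\sqrt{L/s}$ in a given direction with probability at most $e^{-2L}$. For adaptive sample sizes, we attach an i.i.d. sequence to each estimate and take a union bound over $s$. Finally, the definition of $L$ gives $L\ge8$ and $m^2Te^{-L}\le\gamma/100$.

## B PROOF OF THEOREM 4.2

**Necessity.** Let $W(\mathbf P)\ne\emptyset$. By Lemma A.1, the vector $x_{i,j}=\mathbb E_{\mathbf P}[N_{i,j}]/\ell$ lies in $\mathcal X_{\mathbf P}(t,r)$. Apply (1) to the event of no alarm and use $d_{\mathrm{KL}}(p,q)\ge p\ln(1/q)-\ln2$. This yields $\Phi(x,\mathbf P)\ge1-\alpha-(\ln2)/\ell$. The same bound then holds for $D(t,r)$, which proves the claim.

**Sufficiency.** We combine a two-stage design [Kiefer and Sacks, 1963] with the test of Hoeffding [1965]. Distances are in the maximum norm.

Choose $\delta\in(0,1)$ with $(1-\delta)D(t,r)>1+\delta$. By homogeneity, every $\mathbf P$ with a weak winner has an allocation

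$$x^{\mathbf P}\in\mathcal X_{\mathbf P}\big((1-\delta)t,(1-\delta)r\big)\quad\text{with}\quad\Phi(x^{\mathbf P},\mathbf P)>1+\delta.$$

The function $\Phi(x,\cdot)$ is lower semicontinuous, because $d_{\mathrm{KL}}$ is jointly lower semicontinuous and $\mathcal C$ is compact. Hence there is $\rho_{\mathbf P}>0$ such that every $\mathbf P'$ within distance $4\rho_{\mathbf P}$ of $\mathbf P$ satisfies:

- $\Phi(x^{\mathbf P},\mathbf P')>1+\delta$;
- $W(\mathbf P')\subseteq W(\mathbf P)$;
- under $\mathbf P'$, the allocation $x^{\mathbf P}$ has regret at most $(1-\delta/2)r$ relative to each $k\in W(\mathbf P')$.

The relations with a weak winner form a compact set. Cover it by finitely many open balls with centers $\mathbf P$ and radii $\rho_{\mathbf P}$, and let $\rho$ be the smallest radius.

The auditor first duels every pair $\lceil\sqrt\ell\rceil$ times. It selects a center $\mathbf P$ within $2\rho_{\mathbf P}$ of the empirical relation, or an arbitrary center if there is none. It then duels each pair $N_{i,j}=\lceil\ell x^{\mathbf P}_{i,j}\rceil$ times. Let $\hat{\mathbf P}$ be the empirical relation of this second stage, completed by $\mathbf P$ on unplayed pairs. The alarm is raised if and only if $\Phi(x^{\mathbf P},\hat{\mathbf P})\le1+\delta$. For large $\ell$, both stages fit into $\lfloor t\ell\rfloor$ rounds.

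Suppose the true relation has a CW. With probability $1-o(1)$, uniformly in that relation, all estimates of both stages are accurate to within $\rho$. In this event a suitable center exists, the true relation is within $3\rho_{\mathbf P}$ of the selected center $\mathbf P$, and $\hat{\mathbf P}$ is within $4\rho_{\mathbf P}$ of it. So there is no alarm, and the second stage costs at most $(1-\delta/2)r\ell+\mathcal O(1)$. The first stage, the padding and the complementary event add $o(\ell)$ to the expected regret.

Now let $\mathbf Q\in\mathcal C$ be the true relation, and condition on the center. Each value of $\hat{\mathbf P}$ has probability at most $\exp(-\sum_{i<j}N_{i,j}d_{\mathrm{KL}}(\hat p_{i,j},q_{i,j}))$. For a value that causes no alarm, this is at most $e^{-(1+\delta)\ell}$. There are only polynomially many values in $\ell$, so the probability of no alarm is at most $e^{-\ell}=\beta$ for large $\ell$. ∎

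## C NON-ASYMPTOTIC LOWER BOUNDS

### C.1 PROOF OF THEOREM 4.3

Fix $S$ and $\mu$, and let $\varepsilon=R/T\le1$. If some $b_j>1/4$, then $(\varepsilon+r_j)/b_j^2\le24\le24R$. So assume that all $b_j\le1/4$.

Obtain $\mathbf P$ from $\mathbf Q$ by turning every pair in which an arm of $S$ loses into a tie. Then $S\subseteq W(\mathbf P)$. In $\mathbf P$, the gap of $k\in S$ against $j$ is $\mathbf 1_{\{j\notin S\}}\Delta_{k,j}^+$.

Let $M_j$ be the expected number of plays of arm $j$ under $\mathbf P$, so that $\sum_jM_j=2T$. Averaging Lemma A.1 over $k\sim\mu$ gives $\sum_jM_jr_j\le R$. In (1), charge each altered pair to the arm that wins it in $\mathbf Q$. With (2), we get $\frac83\sum_jM_jb_j^2\ge\frac12\ln3$, and hence $\sum_jM_jb_j^2\ge1/5$. Therefore

$$\min_j\frac{\varepsilon+r_j}{b_j^2}\le\frac{\sum_jM_j(\varepsilon+r_j)}{\sum_jM_jb_j^2}\le5(2\varepsilon T+R)=15R.\qquad∎$$

### C.2 PROOF OF THEOREM 4.4

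Since the regret never exceeds $T$, we may assume $R\le T$.

**The relations.** Let $n=\lfloor m/4\rfloor$. Partition the arms into sets $G_1,G_2$ of $n$ *candidates* each and sets $H_1,H_2$ of at least $n$ arms each. For $\nu\in\{1,2\}$ and $i\in G_\nu$, draw $w(i)$ uniformly from $H_\nu$, independently. Define $\mathbf Q_w$ as follows.

- Each $i\in G_\nu$ beats all arms of $H_{3-\nu}$ by $1/4$.
- Each $i\in G_\nu$ loses to $w(i)$ by $\eta$ and beats the other arms of $H_\nu$ by $h$.
- Within $G_1\cup G_2$ and within $H_1\cup H_2$, the smaller index wins by $h$.

Then $\mathbf Q_w\in\mathcal V_m^{h,\eta}$. For a candidate $i$, obtain $\mathbf Q_w^i$ by replacing all negative gaps of $i$ by $h$. This relation has $i$ as a weak winner and does not depend on $w(i)$. Write $\mathbb P_w$ and $\mathbb P_w^i$ for the corresponding laws.

**Three events.** Call a duel *external* if it involves an arm of $H_1\cup H_2$. Let $M=\lceil80R\rceil$, and truncate the run after the $M$-th external duel if there is one. Let $F_0$ be the event that fewer than $M$ external duels occur and the alarm is raised. For $\nu\in\{1,2\}$, let $F_\nu$ be the event that at least $M/2$ duels of the truncated run involve $H_\nu$. An alarm implies one of these events, so

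$$\mathbb P_w(F_0)+\mathbb P_w(F_1)+\mathbb P_w(F_2)\ge3/4.\tag{3}$$

On the other hand, Lemma A.1 and Markov's inequality give

$$\mathbb P_w^i(F_0)\le1/4\ \text{ for all candidates }i,\qquad\mathbb P_w^i(F_\nu)\le8R/M\le1/10\ \text{ for }i\in G_{3-\nu}.\tag{4}$$

**Comparing the laws.** For a candidate $i$, define the *$i$-run* by aborting the truncated run just before $i$ would take part in more than $300T/n$ duels, or in more than $300M/n$ external duels. Let $E_i$ be the event that no abort occurs.

A duel involves at most two candidates, and an external duel at most one. Thus, on every path, $E_i$ fails for at most $2n/300+n/300=n/100$ candidates.

By the identity in (1) and by (2), the KL-divergence of the $i$-run under $\mathbb P_w^i$ from the $i$-run under $\mathbb P_w$ is at most

$$\tfrac{16}3\Big((2h)^2\,\frac{300T}n+(2\eta)^2\,\mathbb E_w^i[N_{i,w(i)}]\Big),$$

where $N_{i,w(i)}$ refers to the $i$-run. Under $\mathbb P_w^i$, the law of this run does not depend on $w(i)$. The average of $\mathbb E_w^i[N_{i,w(i)}]$ over $w(i)$ is therefore at most $300M/n^2$, and the average divergence is at most

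$$\kappa:=6400\,\big(h^2T/n+\eta^2M/n^2\big).$$

Suppose $\kappa\le2\cdot10^{-4}$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.01$. For $F\in\{F_0,F_1,F_2\}$, the event $F\cap E_i$ is determined by the $i$-run. Averaging over $w$ and over $i$ in either one of $G_1,G_2$, we obtain

$$\operatorname{avg}\mathbb P_w(F)\le\operatorname{avg}\mathbb P_w(F\cap E_i)+0.01\le\operatorname{avg}\mathbb P_w^i(F)+0.02.$$

By (4), the average of the left side of (3) is then at most $0.51$, a contradiction. Hence $\kappa>2\cdot10^{-4}$. Since $n\ge m/7$ and $M\le81R$, the theorem follows. ∎

## D WORST-CASE UPPER BOUNDS

### D.1 PROOF OF THEOREM 5.1

If $u=0$, Fact 3.1 gives the first claim and the condition of the second cannot hold. So let $u\ge1$. Before padding, the algorithm uses at most $8mLn+mn\le9mLu^2\le T$ duels. Let $N=mK$ be the total number of chips and $T_0=4mLn$ the number of *inner steps*, that is, duels in step 1(b).

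**The drift of the winner.** Let $k$ be the CW and $x$ its number of chips. If $k$ is removed, freeze $x$ at its value just before the chips are handed over. Consider an inner step that starts with $k\in S$, so that $x>K/2$. Let $g\ge0$ be the chip-weighted mean of $\Delta_{k,j}$ over all arms $j$. Let $\xi\in\{-1,0,1\}$ be the change of $x$ caused by passing one chip. Given the past, the expected regret of the step is $2g$, and

$$\mathbb E[\xi]=4xg/N,\qquad\mathbb E[\xi^2]\le2x/N.\tag{5}$$

All other changes of $x$ are increases.

**False alarms.** Put $\theta=1/(2u)$, so that $\theta K=6L$, and let $Z=e^{-\theta x}+e^{-\theta K}$. From (5) and $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E[e^{-\theta\xi}]\le1+2\theta^2x/N$.

Moreover, $xe^{-\theta x}\le KZ$. This is clear for $x\le K$, and for $x\ge K$ it holds because $xe^{-\theta x}$ is decreasing there. So each inner step multiplies the expectation of $Z$ by at most $1+2\theta^2/m$, and at the end

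$$\mathbb E[Z]\le2e^{-6L}e^{2\theta^2T_0/m}=2e^{-4L}.$$

If $k$ is removed in step 1(b), then $Z\ge e^{-3L}$. This has probability at most $2e^{-L}$.

The replays remove $k$ with probability at most $4mLe^{-2L}$. Some estimate in step 2 deviates by more than $\sqrt{L/s}$ with probability at most $2mne^{-2L}$. Let $E$ be the event that none of these three failures occurs. Since $4mL+2mn\le T\le e^L$, we have

$$\mathbb P(E^c)\le3e^{-L}\le\gamma/T.$$

On $E$, no alarm is raised.

**Regret.** Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, (5) implies

$$\mathbb E[\ln(x+\xi)-\ln x]\ge\frac{4g}N-\frac2{Nx}\ge\frac{4g}N-\frac4{NK}.$$

In total, $\ln x$ grows by at most $\ln(N/K)=\ln m$. Hence the inner steps that start with $k\in S$ have expected regret at most

$$\frac N2\ln m+\frac{2T_0}K=6mLu\ln m+\tfrac23mu\le7mL^2u.$$

On $E$, a replay costs at most $n(\Delta_{k,I_{s^*}}+\Delta_{k,J_{s^*}})\mathbf 1_{\{k\in S\text{ before step }s^*\}}$. The index $s^*$ is uniform and independent of the inner steps of its block. Summing these expressions over the blocks therefore gives an expectation of at most $7mL^2u$ as well.

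On $E$, step 2 can only be run with $i=k$. If it uses $s\ge2$ duels against $j$, then $\Delta_{k,j}\le2\sqrt{L/(s-1)}$. Each opponent thus costs at most $1/2+2\sqrt{Ln}\le L^2u$.

The event $E^c$ contributes at most $1$. As $mL^2u\le\sqrt{mT}/3$, the expected regret including padding is at most

$$15mL^2u+1+C_0\sqrt{mT}\le(C_0+6)\sqrt{mT}.$$

**Power.** Let $|\Delta_{i,j}|\ge h$ for all $i\ne j$, and let $T\ge81mL^5/h^2$. Then $u>2\sqrt L/h$, that is, $h>2\sqrt{L/n}$. So a replay removes an arm with probability at least $1-e^{-2L}\ge1/2$.

Consider a block that starts with the set $S$, and condition on $s^*$. Every survivor holds at least a fraction $1/(2m)$ of the chips. If no arm is removed in this block before step $s^*$, then $I_{s^*}\ne J_{s^*}$ with probability at least $(|S|-1)/(2m)$. In that case, either an arm is removed in the remaining inner steps or the replay takes place.

The block therefore removes an arm with probability at least $(|S|-1)/(4m)$. The set $S$ never becomes empty, and after all blocks

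$$\mathbb P(|S|>1)\le\mathbb E[|S|-1]\le m\Big(1-\frac1{4m}\Big)^{4mL}\le me^{-L}.$$

If $|S|=1$, all tests of step 2 find the correct sign, except with probability at most $2mne^{-2L}$. Without a CW, one of these signs is negative and the alarm is raised. With a CW, on $E$ the survivor is the CW and all signs are positive. In both cases the failure probability is at most $(m+3)e^{-L}\le\gamma$. This proves the theorem and the remark on identification after it. ∎

### D.2 PROOF OF COROLLARY 5.2

Run the exhaustive test with $n=\lfloor\min\{T,R\}/m^2\rfloor$, skipping it if $n=0$. It uses at most $\min\{T,R\}/2$ duels and fails with probability at most $m^2e^{-2L}\le\gamma/2$. Run Algorithm 1 with error probability $\gamma/2$ on the remaining rounds, of which there are at least $T/2$. Raise an alarm if either part does.

The expected regret is at most $R/2+C_1\sqrt{mT}\le R$. For large enough $C$, the first condition of the corollary implies that of Theorem 5.1, and the second implies $\eta>2\sqrt{L/n}$. ∎

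### D.3 PROOF OF THEOREM 5.3

A monitored learner with delay $t$ yields a $(t,16C_1m^{1-a}t^a)$-auditor that refutes the class. By Theorem 4.4, either $t\ge cm/h^2$ or $(t/m)^a\ge cm/(16C_1\eta^2)$. This is the lower bound.

For the upper bound, run the auditor of Corollary 5.2 in epochs $s=0,1,\dots$ with

$$T_s=2^sm,\qquad R_s=2C_1m2^{as},\qquad\gamma_s=2^{-s-1}\gamma.$$

This is allowed because $a\ge1/2$. Let $\tau$ be the end of the first epoch with an alarm. False alarms have total probability at most $\gamma$.

For $t\le m$, the regret is at most $t\le m^{1-a}t^a$. If $t$ lies in epoch $s\ge1$, then $t\ge T_s/2$, and the expected regret is at most $\sum_{s'\le s}R_{s'}\le4R_s\le16C_1m^{1-a}t^a$.

In epoch $s$, we have $\min\{T_s,R_s\}\ge m2^{as}$, and the logarithmic factor is $L_s=\mathcal O(s+\ln(m/\gamma))$. The epoch refutes the class as soon as $2^s\ge CL_s^5/h^2$ or $2^{as}\ge CmL_s/\eta^2$. The first such epoch ends within the stated delay. ∎

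## E INSTANCE-WISE AUDITING

### E.1 PROOF OF THEOREM 6.1

The assumption $R\ge\sqrt T$ gives $1/\varepsilon\le R$ and $1/\varepsilon^2\le T$. Thus phase 1 has at most $LT$ iterations. In phase 2, survivors have $U_{k,j}\ge0$, so $y_j\ge\varepsilon$ and $n_j\le B/\varepsilon+1\le401LT$. There are at most $T':=402m^2LT$ duels.

Let $E$ be the event that all estimates are within their confidence radii. Then $\mathbb P(E^c)\le2T'e^{-2L}\le\gamma$ and $T'\,\mathbb P(E^c)\le3L^2$. We work on $E$ from now on. After phase 1,

$$|\Delta_{i,j}|\le2\varepsilon\quad\text{for all }i,j\in S.\tag{6}$$

**Regret and false alarms.** A CW $k$ is never removed, so no alarm is raised. After $n$ iterations of phase 1, every survivor $i$ has $\Delta_{k,i}\le2\sqrt{L/n}$. The regret of this phase is at most

$$\binom m2\Big(1+\sum_{1\le n<L/\varepsilon^2}4\sqrt{L/n}\Big)\le5m^2LR.$$

By (6) and $\Delta_{k,j}\le U_{k,j}$, a sweep of $j$ costs at most $m(2\varepsilon+U_{k,j})$. So phase 2 costs at most $2m$ times the final value of $X_k$.

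To bound this value, let $\Psi=\sum_{i\in S}e^{X_i/B}$. Removals decrease $\Psi$. Since $e^z\le1+2z$ on $[0,1]$, a sweep of $j$ multiplies $\Psi$ by at most $1+2y_j/B$. Before the sweep we have $(n_j+1)y_j\le B+3/2\le2B$, so this factor is at most $e^{4/(n_j+1)}$. Consequently,

$$X_k/B\le\ln\Psi\le\ln m+4m\big(1+\ln(401LT)\big)\le9mL.$$

Phase 2 thus costs at most $7200m^2L^2R$. The padding adds $C_0\sqrt{mT'}=\mathcal O(m^2L^2R)$ in expectation, and $E^c$ adds at most $3L^2$.

**Power.** Suppose the algorithm stops without an alarm. Define $b_j$ and $r_j$ from its final $S$ and $\mu$. For every $j$ we have $n_jy_j>B$, and in particular $n_j\ge1$. Put $\rho_j=\sqrt{L/n_j}$.

Every $i\in S$ satisfies $0\le U_{i,j}\le\Delta_{i,j}+2\rho_j$. This gives $b_j\le2\rho_j$. Using (6) when $j\in S$, it also gives

$$400R\rho_j^2=\frac B{n_j}<y_j\le3\varepsilon+r_j+2\rho_j\le4\varepsilon+r_j+\frac{\rho_j^2}\varepsilon\le4(\varepsilon+r_j)+R\rho_j^2.$$

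Hence $\varepsilon+r_j>\frac{399}{16}Rb_j^2$ for all $j$, and so $A_\varepsilon(\mathbf Q)>24R$. It follows that the alarm is raised on $E$ whenever $A_\varepsilon(\mathbf Q)\le24R$. The last claim follows from Theorem 4.3. ∎

### E.2 PROOF OF THEOREM 6.2

**The family.** Let $n=\lfloor(m-1)/3\rfloor$. Name the arms $z$, $e_1,\dots,e_n$, $f_1,\dots,f_n$ and $g_1,g_2,\dots$, with at least $n$ arms of the last kind. In the relation $\mathbf P$, arm $z$ beats every $g_j$ by $1/4$, each $e_i$ beats $f_i$ by $1/4$, and all other pairs are tied. Thus $W(\mathbf P)=\{z,e_1,\dots,e_n\}$.

For $i,j\in[n]$, obtain $\mathbf Q^{i,j}$ from $\mathbf P$ by two changes:

- $g_j$ beats $e_i$ by $\eta$;
- $f_i$ beats every arm of $W(\mathbf P)\setminus\{e_i\}$ by $\eta/n$.

Let $N_0=\lceil6\eta^{-2}\ln m\rceil$, $R_0=3N_0$ and $T_0=m^3N_0$. We keep $m$ fixed and take $\eta$ sufficiently small, so that $\sqrt{T_0}\le R_0\le T_0$.

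**An auditor for $\mathbf Q^{i,j}$.** It performs up to three tests, stops at the first failure, and raises an alarm if all are passed.

1. Duel every pair $\lceil1/\eta\rceil$ times. Pass if all empirical gaps are within $\eta^{1/3}$ of the gaps of $\mathbf P$.
2. Duel $g_j$ against $e_i$ exactly $N_0$ times. Pass if the empirical gap of $g_j$ exceeds $\eta/2$.
3. Duel $f_i$ against each arm of $W(\mathbf P)\setminus\{e_i\}$ exactly $n^2N_0$ times. Pass if all empirical gaps of $f_i$ exceed $\eta/(2n)$.

By Hoeffding's inequality, it fails to raise the alarm on $\mathbf Q^{i,j}$ with probability at most $(n+1)m^{-3}+o(1)<1/4$.

Now let the true relation have a CW $k$. If its distance from $\mathbf P$ exceeds $2\eta^{1/3}$, test 1 is passed with probability at most $\exp(-2\eta^{-1/3})$. The alarm probability and the expected regret of tests 2 and 3 are then $o(1)$. Otherwise $k\in W(\mathbf P)$, and there are two cases.

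- If $k=e_i$, test 2 is passed with probability at most $m^{-3}$. So test 3 has expected regret at most $m^{-3}n^3N_0\le N_0$.
- If $k\ne e_i$, test 3 is passed with probability at most $m^{-3}$. Each of its duels has regret at most $4\eta^{1/3}$, which gives $o(N_0)$ in total.

Test 2 costs at most $N_0$, while test 1 and the padding cost $o(N_0)$. All these bounds are uniform in the true relation, so the procedure is a $(T_0,R_0)$-auditor.

**Auditors for the whole family.** Run any $(T,R)$-auditor that refutes the family on $\mathbf P$. By Lemma A.1 with $k=z$, some pair $(e_i,g_j)$ with $i,j\in[n]$ is dueled at most $4R/n^2$ times in expectation. By the same lemma with $k=e_i$, the expected number of duels involving $f_i$ is at most $4R$. Applying (1) and (2) to $\mathbf P$ and $\mathbf Q^{i,j}$ gives

$$\tfrac12\ln3\le\tfrac83\Big(\frac{4R}{n^2}\,\eta^2+4R\,\frac{\eta^2}{n^2}\Big).$$

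Hence $R\ge n^2/(40\eta^2)\ge c\,m^2R_0/\ln m$. ∎
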